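# A short convergence proof for the dwindling nonmonotone filter method for systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arzani and Peyghami proposed a derivative-free filter method for $F(x)=0$. Their main theorem states that, if the filter accepts only finitely many steps, the limit points of a certain subsequence satisfy $\langle J(x)^TF(x),F(x)\rangle=0$, where $J$ is the Jacobian. We give a short, self-contained proof. Under the same hypothesis on the filter, it covers every limit point of the whole sequence, needs only that $F$ be continuous everywhere and differentiable at that point, and uses no boundedness assumption. The backtracking factors must be bounded away from zero; the original proof also uses this, and the theorem fails without it. If the filter accepts infinitely many steps, $F$ is differentiable and the iterates are bounded, we obtain the same condition at some limit point. In this case the residuals need not approach zero, contrary to a lemma of the original paper.

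**Keywords:** Systems of equations; Spectral residual method; Nonmonotone line search; Dwindling filter; Global convergence.

## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$, with merit function $f(x)=\frac12\|F(x)\|^2$. Spectral residual methods search along $\pm F(x)$ and evaluate no derivatives. Their convergence theory aims at points $x^*$ where neither direction gives first-order descent, that is,

$$\langle J(x^*)^TF(x^*),F(x^*)\rangle=0. \tag{2}$$

La Cruz, Martínez, and Raydan [11] introduced the method DF-SANE. It combines the max-type line search of Grippo, Lampariello, and Lucidi [8] with the summable relaxation of Li and Fukushima [12]. Arzani and Peyghami [2] modified the reference value as in [1, 3], and added the filter of Fatemi and Mahdavi-Amiri [6] with the dwindling envelope of Chen and Sun [5].

The main result of [2] is its Theorem 1. It assumes that $F$ is continuously differentiable and that the iterates and a level set of $f$ are bounded. It is stated under the standing hypothesis of [2, Section 3.2] that the filter accepts only finitely many steps. The iterations are cut into blocks, and a set $K$ is formed by choosing from each block an index with the smallest sufficient-decrease term. The conclusion is that (2) holds at every limit point of $\{x_k\}_{k\in K}$.

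The proof in [2] follows the pattern of [11]. Four lemmas control the level set and the sums over blocks, and a case analysis with the mean value theorem completes the argument. Birgin and Martínez [4, Lemmas 3.1 and 3.2] have a shorter argument for a generalization of DF-SANE. It produces some subsequence with vanishing steps or residuals, and so does not treat all limit points over a prescribed set such as $K$.

The standard way to reach all limit points is the backward induction of [8], which carries two limit statements through the memory of the line search. Recent versions are due to Liu, Mordukhovich, and Shen [13, Lemmas 3.1 and 3.7], for bounded level sets, and to Jia and Wang [10, Proposition 4.1], for proximal gradient methods without that assumption. See also Grippo and Sciandrone [9] for nonmonotone derivative-free searches for equations.

The purpose of this paper is a simpler proof, obtained by letting $k\to\infty$ before doing anything else with the line search inequalities. This is done twice.

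- For accepted steps, we take the limit of one string of consecutive iterates. The induction of [8] then reduces to choosing the first index at which a finite maximum is attained.
- For rejected steps, we take the limit within one fixed backtracking round. Condition (2) then follows from the definition of the derivative.

The whole proof consists of Lemma 1 and Theorem 1 below. It needs no blocks, induction over the memory, level-set estimate, mean value theorem, or case distinction on the sign of the spectral coefficient. It also gives Theorem 2 of [2], which has a separate and longer proof there, in one line.

The ingredients have precedents. The backward mechanism is that of [8]. Its exact form appears in [13, Lemma 3.8], for the special case in which the reference value reaches its limit after finitely many iterations; here compactness makes the exact form suffice in general. Taking limits of consecutive iterates is familiar from Zangwill [15], and freezing a trial step-length from Polak's treatment of the Armijo rule [14]. Lemma 1 is a pointwise-differentiable counterpart of [4, Lemma 3.2].

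Section 2 recalls the algorithm, and Section 3 contains the proofs. Section 4 gives two examples that delimit the results, and Section 5 concludes.

## 2 The algorithm

Write $F_k=F(x_k)$ and $f_k=f(x_k)$. Fix an integer $M\ge0$, weights $\epsilon_k\in[0,1]$, and numbers $\eta_k>0$ with $\sum_k\eta_k<\infty$. Put

$$W_k=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad R_k=\epsilon_kW_k+(1-\epsilon_k)f_k,$$

so that $f_k\le R_k\le W_k$.

The filter is a finite set of residual vectors. Its parameters are $\mu_1,\mu_2>0$, $0\le\theta_1<\theta_2<1/\sqrt n$, and a continuous increasing function $\phi$ on $[0,1]$ with $\phi(0)=0$, $\phi(\alpha)>0$ for $\alpha>0$, and $\phi(\alpha)=o(\alpha)$ as $\alpha\to0$. Let $w(j)$ denote the $j$th coordinate of a vector $w$. The filter accepts a trial point with residual $w$ and step-length $\alpha$ if, for each entry $u$, some $j$ satisfies

$$|w(j)|^{\mu_2}+\phi(\alpha)\theta_2\|w\|^{\mu_1}\le|u(j)|^{\mu_2}+\phi(\alpha)\theta_1\|u\|^{\mu_1}. \tag{3}$$

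The entries $u$ for which (3) holds for all $j$ are then removed, and $w$ is inserted. Nothing below changes if the factor $\phi(\alpha)$ is omitted in the removal rule.

**Algorithm 1** (Arzani and Peyghami [2]).

**Step 0.** Choose $x_0$, a tolerance $\epsilon\ge0$, and constants $0<\gamma<1$, $0<\sigma_{\min}<\sigma_{\max}$, $0<\tau_{\min}<\tau_{\max}<1$. Start with $k=0$ and an empty filter.

**Step 1.** Terminate if $\|F_k\|\le\epsilon$.

**Step 2.** Pick $\sigma_k$ with $\sigma_{\min}\le|\sigma_k|\le\sigma_{\max}$, and let $\alpha_+=\alpha_-=1$.

**Step 3.** Form $z_+=x_k-\alpha_+\sigma_kF_k$ and $z_-=x_k+\alpha_-\sigma_kF_k$. Offer $z_+$ and then $z_-$ to the filter. If it refuses both, test them in the same order against

$$f(z_\pm)\le(1+\eta_k)R_k-\gamma\alpha_\pm^2f_k. \tag{4}$$

If a point passes one of these tests, call the first such point $x_{k+1}$ and its step-length $\alpha_k$, increase $k$, and return to Step 1.

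**Step 4.** Multiply each of $\alpha_+,\alpha_-$ by its own factor in $[\tau_{\min},\tau_{\max}]$, and return to Step 3.

**Remark 1.** The factor $1+\psi_k$ of [2] equals $1+\eta_k$, because $R_k\ge f_k>0$. For continuous $F$, test (4) holds for small step-lengths, so each iteration terminates. Step 0 of [2] formally admits $\tau_{\min}=0$. However, the proof there infers from $\alpha_k\ge\tau_{\min}^{m_k}$ and $\alpha_k\to0$ that the number $m_k$ of reductions tends to infinity, which requires $\tau_{\min}>0$. Example 1 shows that the theorem itself requires it.

## 3 Convergence analysis

Throughout this section, $F$ is continuous and $\{x_k\}$ is an infinite sequence generated by Algorithm 1. Let

$$P_1=\{k\mid x_{k+1}\text{ is accepted by the filter}\}.$$

By *round $m$* of an iteration we mean the execution of Step 3 after $m$ reductions. In that round, $\alpha_\pm\in[\tau_{\min}^m,\tau_{\max}^m]$. We also have, for every $k$,

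$$\|x_{k+1}-x_k\|=\alpha_k|\sigma_k|\,\|F_k\|. \tag{5}$$

The following lemma applies whether or not $P_1$ is finite.

**Lemma 1.** *Suppose that $x_k\to x^*$ and $x_{k+1}\to x^*$ along an infinite index set $I$, and that $F$ is differentiable at $x^*$. Then (2) holds.*

*Proof.* We may assume $F(x^*)\ne0$. Then $\alpha_k\to0$ along $I$, by (5). Put $C=\gamma/\sigma_{\min}^2$ and

$$h(t)=f\big(x^*+tF(x^*)\big)+Ct^2f(x^*).$$

Fix $m$. For large $k\in I$ we have $\alpha_k<\tau_{\min}^m$, so round $m$ took place and both of its trial points failed (4). These points have the form $x_k+tF_k$, one with $t>0$ and one with $t<0$, where

$$|t|=\alpha_\pm|\sigma_k|\in[\sigma_{\min}\tau_{\min}^m,\ \sigma_{\max}\tau_{\max}^m].$$

Since $R_k\ge f_k$, both satisfy $f(x_k+tF_k)+Ct^2f_k>f_k$.

Let $k\to\infty$ along a subsequence of $I$ on which both values of $t$ converge. We obtain $h(t)\ge h(0)$ for one positive and one negative $t$, each with $|t|\le\sigma_{\max}\tau_{\max}^m$. As $m$ is arbitrary, $h'(0)\ge0$ and $h'(0)\le0$. Finally, $h'(0)$ is the left side of (2). □

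### 3.1 The case $|P_1|=\infty$

This subsection is not used in the proof of the main theorem. Lemma 1 of [2] asserts that the residuals accepted by the filter tend to zero, but Example 2 shows that this can fail. The following statement replaces it. Its proof adapts the usual comparison of nearby filter entries; see [7].

**Proposition 1.** *If $P_1$ is infinite, $\{x_k\}$ is bounded, and $F$ is differentiable, then some limit point of $\{x_k\}$ satisfies (2).*

*Proof.* Let $\nu=\liminf_{k\in P_1}\|F_{k+1}\|$. Choose an infinite set $I\subset P_1$ along which $x_{k+1}\to x^*$ with $\|F(x^*)\|=\nu$. We may assume $\nu>0$.

Choose $a<\nu^{\mu_1}<b$ with $\delta=\theta_2a-\theta_1b>0$. After dropping finitely many indices from $I$, we have $\|F_{k+1}\|^{\mu_1}\le b$ for $k\in I$, and $\|F_{k+1}\|^{\mu_1}\ge a$ for all $k\in P_1$ with $k\ge\min I$. Whenever $\|w\|^{\mu_1}\ge a$ and $\|u\|^{\mu_1}\le b$, inequality (3) implies

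$$|w(j)|^{\mu_2}+\delta\phi(\alpha)\le|u(j)|^{\mu_2}. \tag{6}$$

Let $l<k$ be consecutive elements of $I$. After iteration $l$, the filter always contains an entry $u$ with $|u(j)|\le|F_{l+1}(j)|$ for all $j$. Indeed, $F_{l+1}$ is such an entry at first. Any such entry has $\|u\|^{\mu_1}\le b$, so by (6) a vector that removes it has the same property.

Testing $F_{k+1}$ against this entry and using (6) gives

$$\delta\phi(\alpha_k)\le\max_j\big(|F_{l+1}(j)|^{\mu_2}-|F_{k+1}(j)|^{\mu_2}\big).$$

The right side tends to zero, so $\alpha_k\to0$ along $I$. Since $\{F_k\}$ is bounded, (5) gives $x_k\to x^*$ along $I$, and Lemma 1 applies. □

### 3.2 The case $|P_1|<\infty$

This is the setting of [2, Theorem 1]. Every limit point of $\{x_k\}_{k\in K}$ is a limit point of $\{x_k\}$, so the next theorem contains that result.

**Theorem 1.** *Let $F$ be continuous and $P_1$ finite. Then $\{W_k\}$ has a finite limit $W$, and every limit point $x^*$ of $\{x_k\}$ has $f(x^*)=W$. If $F$ is differentiable at $x^*$, then*

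$$\langle J(x^*)^TF(x^*),F(x^*)\rangle=0.$$

*Proof.* Put $c=\gamma/(2\sigma_{\max}^2)$. For all large $k$, (4) and (5) give

$$f_{k+1}+c\|x_{k+1}-x_k\|^2\le(1+\eta_k)W_k. \tag{7}$$

Hence $W_{k+1}\le\max\{W_k,f_{k+1}\}\le(1+\eta_k)W_k$, so $W_k/\prod_{i<k}(1+\eta_i)$ is eventually nonincreasing. The product converges, and therefore $W_k$ has a finite limit $W$.

By (7), the steps $x_{k+1}-x_k$ are bounded. Given a limit point $x^*$, we can thus choose an infinite index set along which

$$(x_k,x_{k+1},\dots,x_{k+M+1})\to(y_0,y_1,\dots,y_{M+1}),\qquad y_0=x^*.$$

Taking limits in (7) and in $W_{k+M+1}=\max\{f_{k+1},\dots,f_{k+M+1}\}$ yields

$$f(y_j)+c\|y_j-y_{j-1}\|^2\le W\quad(1\le j\le M+1),\qquad \max_{1\le j\le M+1}f(y_j)=W.$$

Let $j\ge1$ be the first index with $f(y_j)=W$. The inequality forces $y_{j-1}=y_j$, so $j=1$ by minimality. Thus $y_1=x^*$ and $f(x^*)=W$, and Lemma 1 gives the last assertion. □

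Corollary 1 and Theorem 2 of [2] follow at once.

**Corollary 1.** *Let $F$ be continuous, $P_1$ finite, and $x^*$ a limit point of $\{x_k\}$.*

(i) *If $F$ is differentiable at $x^*$ and $\langle J(x^*)v,v\rangle\ne0$ for all $v\ne0$, then $F(x^*)=0$.*

(ii) *If $F(x^*)=0$, then $F_k\to0$.*

*Proof.* For (i), take $v=F(x^*)$ and use (2). For (ii), note that $f_k\le W_k\to f(x^*)=0$. □

## 4 Examples

In both examples $n=1$, $F$ is smooth, and the iterates and all level sets of $f$ are bounded. Assumptions A1–A3 of [2] therefore hold. We take any tolerance $\epsilon<1$. In one dimension, (3) fails whenever $|w|>|u|$.

**Example 1** (Theorem 1 fails for $\tau_{\min}=0$). Let $F(x)=x$, $x_0=1$, $\sigma_k=10$, $\tau_{\max}=\frac12$, and $\eta_k\le1$. The empty filter accepts $x_1=-9$.

Let $k\ge1$, and suppose that $|x_0|\le\dots\le|x_k|$, so that $R_k=f_k$. The points $-9x_k$ and $11x_k$ of round 0 fail all tests. In round 1, choose $\alpha_+=\frac12$ and $\alpha_-=\eta_k/30$, which gives the points $-4x_k$ and $(1+\eta_k/3)x_k$. The filter refuses both, and the first fails (4). The second passes (4), because

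$$(1+\eta_k/3)^2+\gamma\eta_k^2/900\le1+\eta_k.$$

Hence $P_1=\{0\}$, and $x_k$ converges to $-9\prod_{k\ge1}(1+\eta_k/3)\ne0$, where (2) is false.

**Example 2** (Infinitely many filter steps without a root). Let $F(x)=1+x^2$, $x_0=\frac43$, $\sigma_k=1/F_k$, $\epsilon_k=0$, and $\eta_k=16^{-k}$. Take $\mu_1=\mu_2=1$, $\theta_1=0$, $\theta_2=\frac12$, and $\phi(\alpha)=\alpha^3$, and let all reduction factors be $\frac14$. Round $m$ then tests $z_\pm=x_k\mp4^{-m}$. We claim that $x_k=\frac43\,4^{-k}$ and that the filter accepts every step.

The empty filter accepts $x_1=\frac13$. Suppose that the claim holds up to $x=x_k$, with $k\ge1$. Then $x\le\frac13$, and the smallest filter entry is $1+x^2$.

In a round $m<k$ we have $4^{-m}\ge3x$, so $|z_\pm|\ge2x$. The filter refuses both points, and both fail (4), since

$$\frac{f(z_\pm)}{f_k}\ge\frac{1+4x^2}{1+x^2}>1+x^2\ge1+\eta_k.$$

In round $k$ we have $\alpha_+=3x/4$ and $z_+=x/4$. The filter accepts this point, because

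$$(1+x^2/16)(1+\alpha_+^3/2)\le(1+x^2/16)(1+x^2/4)\le1+x^2.$$

This proves the claim. Thus $P_1$ is infinite although $F\ge1$, which contradicts [2, Lemma 1]. The limit $x^*=0$ satisfies (2), in agreement with Proposition 1.

## 5 Conclusion

For continuous $F$, $\tau_{\min}>0$, and finitely many filter steps, two passages to the limit show that (2) holds at every limit point of Algorithm 1 at which $F$ is differentiable. This proves the main theorem of [2] with fewer hypotheses on $F$ and the iterates, and without selecting a subsequence. With infinitely many filter steps, we have proved (2) at some limit point when $F$ is differentiable and the iterates are bounded. We make no claim about the other limit points in that case.
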